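# A short proof that Smoothed Ordered Weighted ℓ₁-norms and their proximal operators can be computed in O(d log d) time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sankaran, Bach and Bhattacharyya introduced the smoothed ordered weighted ℓ₁-norm (SOWL) and showed that sorting, followed by one merging pass, computes both the norm and its proximal operator. In this article we derive their result from an integral identity and the observation that the algorithm never merges across an optimal cut. The argument is self-contained, uses no optimality conditions, and treats every regularization parameter at once. We also give short proofs of their theorems on the grouping of correlated variables, with a better constant, and on the false discovery rate.

## 1 Introduction

SOWL [1] attaches a scale $\eta_i$ to each regression coefficient and penalizes the sorted scales. Variables with a common scale form a group, within which the coefficients may differ. Using the norm requires finding the optimal scales. The central result of [1] (Theorems 4.4 and 4.5, with Corollary 4.6) does this in $O(d\log d)$ time, for both the norm and its proximal operator. We take this as the main theorem.

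**Contributions.**

1. Section 3 proves the main theorem from two lemmas of a few lines each. Ties, zero entries and negative weights are all covered.
2. Section 4 proves the grouping theorem [1, Theorem 5.1], with a threshold smaller by a factor $\sqrt2$, and the false discovery rate bound [1, Theorem 5.4].

The statements and the algorithm are written out from the proofs in the supplement to [1], whose numbering we cite. We do not treat the asymptotic consistency result, Theorem 5.3. No proof below relies on a cited result.

**Notation.** We write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$, and $c(B)=\sum_{i\in B}c_i$. The entries of $\eta$ in decreasing order are $\eta_{(1)}\ge\dots\ge\eta_{(d)}$. The subvector of $z$ on $B$ is $z_B$, and $(\cdot)_+$ is the entrywise positive part. We set $0/0=0$ and $a/0=+\infty$ for $a>0$.

## 2 Related Work: SOWL, PAV, and Level Sets

**SOWL.** The norm belongs to the family of Obozinski and Bach [2] and is a close relative of the wedge penalty [3]. The proof in [1] has five parts:

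- removing negative weights through combinatorial envelopes (Lemma 4.B);
- deriving optimality conditions from the Lovász extension (Proposition 4.3);
- showing that merging preserves a coherence property of blocks (4.D–4.F);
- showing that the optimal scales are ordered like the data (Lemma 4.G);
- deriving a second set of optimality conditions, through the base polytope, for the proximal problem (4.H–4.J).

**Pool adjacent violators (PAV).** The merging pass is an instance of the PAV algorithm [4]. This gives a shorter route, which is the standard one for sorted penalties [5, 6, 7]. One reduces to an order-constrained problem by rearrangement, invokes PAV for separable convex functions [8], and shows that clipping enforces nonnegativity. The main work is then inside the PAV theorem, which [8] proves by verifying the Karush–Kuhn–Tucker conditions. A recent short proof for proper losses appears in [9].

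**Level sets.** Minimizing one level set at a time is a known technique for total variation and submodular penalties [10, 11]. The closest work to ours is that of Jordan, Mühlemann and Ziegel [12], who apply it to isotonic regression. The inequalities on either side of the cut in Lemma 3.B correspond to their Proposition 3.3. To validate PAV, they establish a property of its final partition and then verify that the resulting level sets are optimal.

We borrow the level-set viewpoint and argue in the opposite direction: we fix an optimal cut and note that it survives every merge. This is also the familiar reason why a convex hull scan [13] never discards a vertex of the hull. Nothing then has to be proved about the interior of a block. Because we decompose the sorted objective itself, the reduction to an order constraint and the clipping lemma are also unnecessary. The regularization parameter enters only as the lower limit of an integral.

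## 3 SOWL - Definition and Computation

Fix weights $c_1\ge\dots\ge c_d$ with $c([d])>0$. Some weights may be negative. For $k\ge1$ we have $c([k])>0$, since the mean of the first $k$ weights is at least the mean of all of them. For $z\in\mathbb R^d$, $\lambda\ge0$ and $\eta\in\mathbb R^d_+$, put

$$\Gamma(\eta)=\sum_{i=1}^d c_i\eta_{(i)},\qquad F_\lambda(\eta)=\sum_{i=1}^d\frac{z_i^2}{\eta_i+\lambda}+\Gamma(\eta).$$

The norm is

$$\Omega_{\mathcal S}(z)=\tfrac12\min_{\eta\ge0}F_0(\eta).\tag{SOWL}$$

The assumption $c([d])>0$ is necessary, since otherwise large constant vectors $\eta$ make the infimum nonpositive. For $\lambda>0$, minimizing $F_\lambda$ gives the scales of the proximal problem (Section 3.2).

Permuting $z$ and $\eta$ together leaves $F_\lambda$ unchanged. We therefore sort once and assume in this section that $|z_1|\ge\dots\ge|z_d|$. Define the *level* of a nonempty interval $B\subseteq[d]$ by

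$$\ell(B)=\begin{cases}\|z_B\|_2/\sqrt{c(B)}&\text{if }c(B)>0,\\ +\infty&\text{otherwise.}\end{cases}$$

> **Algorithm 1** (the merging pass of [1]). Begin with an empty list of blocks. For $i=1,\dots,d$:
>
> 1. Append the block $\{i\}$.
> 2. While there are at least two blocks and the last two, $B$ followed by $B'$, satisfy $\ell(B)\le\ell(B')$, replace them by $B\cup B'$.
>
> Return the final blocks $\mathcal G_1,\dots,\mathcal G_m$ and the vector $\delta$ with $\delta_i=\ell(\mathcal G_j)$ for $i\in\mathcal G_j$.

Each time step 2 ends, the levels decrease strictly along the list. Also $c(\mathcal G_1)>0$, because $\mathcal G_1$ is an initial interval. Hence $\infty>\delta_1\ge\dots\ge\delta_d\ge0$.

**Theorem 3.1.** *The output of Algorithm 1 has the following properties.*

1. *For every $\lambda\ge0$, the vector $\eta^{(\lambda)}=(\delta-\lambda)_+$ minimizes $F_\lambda$ over $\mathbb R^d_+$.*
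2. *Every minimizer agrees with $\eta^{(\lambda)}$ on the support of $z$. If $c_d>0$, the minimizer is unique.*
3. *We have $\Omega_{\mathcal S}(z)=\sum_{j}\sqrt{c(\mathcal G_j)}\,\|z_{\mathcal G_j}\|_2$. This value and $\delta$ are computed in $O(d\log d)$ time, including the sort.*

The case $\lambda=0$ gives Theorem 4.4 of [1]. The formula for $\eta^{(\lambda)}$ gives both parts of Theorem 4.5. First, while all scales are positive we have $\eta^{(\lambda)}+\lambda=\delta$, so the groups and their order do not depend on $\lambda$. Second, the scale of $\mathcal G_j$ vanishes exactly when $\lambda\ge\ell(\mathcal G_j)$, and the remaining groups are unchanged.

Uniqueness can fail when $c_d=0$. For $c=z=(1,0)$, every $(1,s)$ with $0\le s\le1$ minimizes $F_0$.

**Corollary 3.2.** *For $\lambda>0$, the unique minimizer of $\frac12\|x-z\|_2^2+\lambda\Omega_{\mathcal S}(x)$ is given by*

$$x_i=z_i\,\frac{(\delta_i-\lambda)_+}{\max(\delta_i,\lambda)},$$

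*and it is computed in $O(d\log d)$ time.*

### 3.1 Proof of Theorem 3.1

*Proof.* For $t>0$, define the cost of a set $A\subseteq[d]$ by

$$K_t(A)=\sum_{i=1}^{|A|}c_i+\frac1{t^2}\sum_{i\notin A}z_i^2 .$$

The first lemma writes the objective as the total cost of the level sets of $\eta+\lambda$.

**Lemma 3.A.** *For all $\lambda\ge0$ and $\eta\in\mathbb R_+^d$,*

$$F_\lambda(\eta)=\int_\lambda^\infty K_t\big(\{i:\eta_i+\lambda\ge t\}\big)\,dt.\tag{1}$$

*Proof.* The term $c_i$ occurs in the integrand exactly when the set has at least $i$ elements, that is, when $t\le\eta_{(i)}+\lambda$. It contributes $c_i\eta_{(i)}$. The term $z_i^2/t^2$ occurs exactly when $t>\eta_i+\lambda$. It contributes $z_i^2/(\eta_i+\lambda)$, also when $\eta_i+\lambda=0$ by our conventions. □

The second lemma says that the algorithm finds a cheapest set for every $t$.

**Lemma 3.B.** *For every $t>0$, the set $\{i:\delta_i\ge t\}$ minimizes $K_t$ over all subsets of $[d]$.*

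*Proof.* Since $|z|$ is sorted, an initial interval is cheapest among sets of its size. So there is a largest $k\in\{0,\dots,d\}$ such that $[k]$ minimizes $K_t$. For an interval $B=\{a+1,\dots,b\}$ we have $K_t([b])-K_t([a])=c(B)-\|z_B\|_2^2/t^2$, and therefore

$$K_t([b])\le K_t([a])\iff \ell(B)\ge t .$$

By the choice of $k$, every interval ending at $k$ has level at least $t$, and every interval starting at $k+1$ has level below $t$. Algorithm 1 never merges two such intervals. Thus in the output $k$ ends a block, giving $\delta_k\ge t$ (if $k\ge1$), and $k+1$ starts a block, giving $\delta_{k+1}<t$ (if $k<d$). As $\delta$ is nonincreasing, $\{i:\delta_i\ge t\}=[k]$. □

*Proof of Theorem 3.1 continued.*

1. For $t>\lambda$ we have $\{i:\eta^{(\lambda)}_i+\lambda\ge t\}=\{i:\delta_i\ge t\}$. By Lemma 3.B, $\eta^{(\lambda)}$ minimizes the integrand of (1) at every such $t$. Hence it minimizes $F_\lambda$.

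2. Since $c$ is nonincreasing, $\Gamma(\eta)=\max_\pi\sum_i c_{\pi(i)}\eta_i$ over permutations $\pi$, so $\Gamma$ is convex. Each term $z_i^2/(\eta_i+\lambda)$ is convex, and strictly so if $z_i\ne0$. If two minimizers differed at such an $i$, their midpoint would have a smaller value. If $c_d>0$, then $\Gamma$ is strictly increasing in each coordinate, so every minimizer vanishes wherever $z$ does.

3. Since $\delta$ is sorted, the block $\mathcal G_j$ contributes
$$\frac{\|z_{\mathcal G_j}\|_2^2}{\ell(\mathcal G_j)}+c(\mathcal G_j)\,\ell(\mathcal G_j)=2\sqrt{c(\mathcal G_j)}\,\|z_{\mathcal G_j}\|_2$$
to $F_0(\delta)$, which gives the formula. If each block $B$ is stored as its endpoints, $c(B)$ and $\|z_B\|_2^2$, then a test or a merge takes constant time. There are $d$ appends and at most $d-1$ merges, so the work after sorting is $O(d)$. □

### 3.2 Proof of Corollary 3.2

*Proof.* By (SOWL), we may minimize

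$$\frac12\sum_{i=1}^d\Big((x_i-z_i)^2+\lambda\frac{x_i^2}{\eta_i}\Big)+\frac\lambda2\Gamma(\eta)$$

jointly over $x$ and $\eta\ge0$. For fixed $\eta$, the unique best choice is $x_i=z_i\eta_i/(\eta_i+\lambda)$, with value $\frac\lambda2F_\lambda(\eta)$. By Theorem 3.1, every minimizer of $F_\lambda$ gives the same $x$ as $\eta^{(\lambda)}$. This is the stated vector, and it is obtained from $\delta$ in $O(d)$ time. □

## 4 Regularization with SOWL

Let $y\in\mathbb R^n$, let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$ of unit Euclidean norm, and let $\lambda>0$. Regression with the SOWL penalty is the problem

$$\min_{w\in\mathbb R^d,\ \eta\ge0}\ \frac12\|y-Xw\|_2^2+\frac\lambda2\Big(\sum_{i=1}^d\frac{w_i^2}{\eta_i}+\Gamma(\eta)\Big).\tag{2}$$

The first result says that strongly correlated variables receive the same scale.

**Theorem 4.1.** *Suppose that $C=\min_{k<d}(c_k-c_{k+1})>0$, and let $\rho_{ij}=x_i^\top x_j$. If*

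$$\lambda>\frac{\|y\|_2}{\sqrt C}\,(1-\rho_{ij}^2)^{1/4},$$

*then every minimizer $(\hat w,\hat\eta)$ of (2) satisfies $\hat\eta_i=\hat\eta_j$.*

The threshold in [1] has $4-4\rho_{ij}^2$ in place of $1-\rho_{ij}^2$, and its proof assumes that $\hat\eta_i$ and $\hat\eta_j$ differ from all other scales. We keep its comparison of squared correlations with the residual. In place of subgradients we use one-sided perturbations, in the spirit of [14], which also cover ties and zeros.

The second result concerns orthogonal designs.

**Theorem 4.2.** *Suppose that $X^\top X=I$ and $y\sim N(Xw^*,I)$, where $w^*$ has $d_0$ zero entries. Let $0<q<1$, and choose the weights so that $\lambda\sqrt{c_k}=\Phi^{-1}(1-\frac{kq}{2d})$, where $\Phi$ is the standard normal distribution function. Then the selected set $R=\{i:\hat\eta_i>0\}$ satisfies*

$$\mathrm{FDR}=\mathbb E\,\frac{|\{i\in R:w_i^*=0\}|}{\max(|R|,1)}\le\frac{qd_0}d .$$

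The threshold $\lambda\sqrt{c_k}$ is that of [1, Lemma 5.B]. The calibration there is written with $\sqrt{\lambda c_k}$, which agrees with it at $\lambda=1$. Our proof identifies $R$ with the minimizer of $K_\lambda$, which is, up to scaling, the penalized selection criterion of [15]. It then applies the usual leave-one-out argument, as in [1, 5].

### 4.1 Proof of Theorem 4.1

*Proof.* Put $r=y-X\hat w$ and $u=X^\top r/\lambda$. Lemma 3.A with $z=0$ shows that $\Gamma\ge0$, so comparison with $(w,\eta)=(0,0)$ gives $\|r\|_2\le\|y\|_2$.

For every $k$ we have $\hat w_k=\hat\eta_ku_k$. This follows by differentiating in $w_k$ if $\hat\eta_k>0$, and from finiteness of the objective if $\hat\eta_k=0$. Now add $s\ge-\hat\eta_k$ to $\hat\eta_k$ and add $su_k$ to $\hat w_k$. Writing $e_k$ for the $k$th coordinate vector, the change in the objective is

$$\frac\lambda2\big(\Gamma(\hat\eta+se_k)-\Gamma(\hat\eta)-su_k^2\big)+\frac{s^2u_k^2}2\ \ge\ 0.\tag{3}$$

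Suppose that $\hat\eta_i\neq\hat\eta_j$, say $\hat\eta_i>\hat\eta_j$. Let $a=|\{k:\hat\eta_k\ge\hat\eta_i\}|$ and $b=1+|\{k:\hat\eta_k>\hat\eta_j\}|$, so that $a<b\le d$. For small $s>0$, lowering $\hat\eta_i$ by $s$ lowers $\Gamma$ by $sc_a$, and raising $\hat\eta_j$ by $s$ raises $\Gamma$ by $sc_b$. Apply (3) to each move, divide by $s$, and let $s\to0$. This gives $u_i^2\ge c_a$ and $u_j^2\le c_b$.

The vectors $v_\pm=x_i\pm x_j$ are orthogonal, and $\|v_+\|_2\|v_-\|_2=2\sqrt{1-\rho_{ij}^2}$. Bessel's inequality and $2\alpha\beta\le\alpha^2+\beta^2$ now give

$$\lambda^2C\le\lambda^2(u_i^2-u_j^2)=(v_+^\top r)(v_-^\top r)\le\tfrac12\|v_+\|_2\|v_-\|_2\|r\|_2^2\le\sqrt{1-\rho_{ij}^2}\;\|y\|_2^2 .$$

This contradicts the assumption on $\lambda$. □

### 4.2 Proof of Theorem 4.2

*Proof.* Put $z=X^\top y\sim N(w^*,I)$. Up to a constant, (2) is the joint problem of Section 3.2. Since $c_d>0$, Theorem 3.1 gives $R=\{i:\delta_i>\lambda\}$, where $\delta$ is returned to the original order of the coordinates.

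Almost surely, no $\delta_i$ equals $\lambda$ and the $2^d$ values $K_\lambda(A)$ are distinct. Indeed, a failure forces one of finitely many nonzero polynomials in $z$ to vanish. By Lemma 3.B, $R$ is then the unique minimizer of $K_\lambda$.

Fix $i$ with $w_i^*=0$, and let $R_i$ minimize $K_\lambda$ among the sets containing $i$. The costs of these sets do not involve $z_i$, so $R_i$ is independent of $z_i$. If $i\in R$, then $R=R_i$, and $K_\lambda(R)\le K_\lambda(R\setminus\{i\})$ gives $|z_i|\ge\lambda\sqrt{c_{|R_i|}}$. Since $\mathbb P(|z_i|\ge\lambda\sqrt{c_k})=kq/d$, conditioning on $R_i$ yields

$$\mathbb E\,\frac{\mathbf 1\{i\in R\}}{\max(|R|,1)}\le\mathbb E\,\frac{\mathbf 1\{|z_i|\ge\lambda\sqrt{c_{|R_i|}}\}}{|R_i|}=\frac qd .$$

Summing over the $d_0$ such indices proves the bound. □

## References

[1] R. Sankaran, F. Bach, and C. Bhattacharyya. Identifying groups of strongly correlated variables through smoothed ordered weighted ℓ₁-norms. In *AISTATS*, PMLR 54:1123–1131, 2017, and supplementary material.

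[2] G. Obozinski and F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

[3] C. A. Micchelli, J. M. Morales, and M. Pontil. Regularizers for structured sparsity. arXiv:1010.0556, 2010.

[4] M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26:641–647, 1955.

[5] M. Bogdan, E. van den Berg, W. Su, and E. Candès. Statistical estimation and testing via the sorted ℓ₁ norm. arXiv:1310.1969, 2013.

[6] X. Zeng and M. Figueiredo. The ordered weighted ℓ₁ norm: Atomic formulation, projections, and algorithms. arXiv:1409.4271, 2014.

[7] A. Gagneux, M. Massias, and E. Soubies. Proximal operators of sorted nonconvex penalties. arXiv:2506.15315, 2025.

[8] M. J. Best, N. Chakravarti, and V. A. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. *SIAM Journal on Optimization*, 10:658–672, 2000.

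[9] L. Hu, K. Tian, and C. Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

[10] A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 84:288–307, 2009.

[11] F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6:145–373, 2013.

[12] A. I. Jordan, A. Mühlemann, and J. F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

[13] R. L. Graham. An efficient algorithm for determining the convex hull of a finite planar set. *Information Processing Letters*, 1:132–133, 1972.

[14] M. Figueiredo and R. Nowak. Ordered weighted ℓ₁ regularized regression with strongly correlated covariates: Theoretical aspects. In *AISTATS*, PMLR 51:930–938, 2016.

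[15] F. Abramovich, Y. Benjamini, D. L. Donoho, and I. M. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Annals of Statistics*, 34:584–653, 2006.
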